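\documentclass{llncs}
\usepackage{amsmath,amssymb}

\renewcommand{\P}{\mathbb{P}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\T}{\mathcal{T}}
\newcommand{\aout}{\mathtt{Out}}
\newcommand{\aft}{\preceq_{\forall}}
\newcommand{\eps}{\varepsilon}
\newcommand{\dist}{\mathrm{dist}}
\newcommand{\law}{\mathrm{law}}
\newcommand{\ev}[2]{\langle #1\rangle_{#2}}

\title{Distribution-Free Comparisons of Semi-Markov Processes}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}

\begin{document}
\maketitle

\begin{abstract}
A state of a semi-Markov process is faster than another if it is at least as
likely to output any given word by any given deadline. We ask when this holds
whatever the timing distributions are. Each state is either instantaneous or
carries the name of an unknown distribution, and the comparison must hold for
every interpretation of the names.

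We show that this problem is undecidable for loop-free processes with two names
and one output label, even when the graph is fixed and the only input is the
distribution of one probabilistic choice. Equivalently, no algorithm decides
whether one bounded random sum of two kinds of independent non-negative summands
is stochastically smaller than another for all distributions of the summands.
Two names are optimal, since loop-free processes with one name can be compared.
We also give an additive approximation algorithm for loop-free processes and a
polynomial-time algorithm for unambiguous processes.
\end{abstract}

\section{Introduction}

A semi-Markov process combines two kinds of information: a Markov chain that
says what happens next, and timing distributions that say how long each step
takes. The first is often known well before the second. The designer of a
randomised protocol knows which operations it calls and with what probabilities,
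but the duration of an operation depends on the platform on which it will run.

Comparing processes by speed goes back to Moller and Tofts~\cite{MT91}. For
semi-Markov processes, Pedersen, Fijalkow, Bacci, Larsen and
Mardare~\cite{PFBLM18} introduced a trace-based \emph{faster-than} relation,
which was later extended to decision processes~\cite{PBL18}. They proved it
undecidable, and studied its approximation and the case of unambiguous
processes. In their work the timing distributions are part of the input, and
undecidability comes from the quantification over infinitely many words. For a
process without loops the relation is decidable over every class of
distributions that is effective in their sense.

Their motivating example, however, rests on a fact that holds for all
distributions: two delays take the same total time in either order. This
suggests the question of the present paper. \emph{Can we decide whether one
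process is faster than another regardless of the timing distributions?} We
replace the distributions by names, and quantify over all interpretations of the
names. Since loops already cause undecidability when there is no time at all,
the case to settle is that of loop-free processes.

One might expect constant delays to be the worst case, which would reduce the
question to linear arithmetic. They are not. Suppose that one process tosses a
fair coin to choose between the sequences of delays $xx$ and $yy$, and another
chooses in the same way between $xy$ and $xxyy$. For constant delays the first
is at least as likely to finish by any deadline, because
$\min(2x,2y)\le x+y$ and $\max(2x,2y)\le 2x+2y$. Now let $y$ take time $1$, and
let $x$ take time $0$ or $2$ with equal probability. The first process finishes
by time $1$ with probability $1/8$, and the second with probability $1/4$.

Our main result is that the problem is undecidable for loop-free processes with
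just two names. The graph can be fixed, and both states output the same single
word with probability one, so they differ only in timing. In probabilistic
terms, let $(X_i)$ and $(Y_j)$ be independent sequences of non-negative i.i.d.\
random variables. We prove that, for some fixed $h$, no algorithm decides whether
\begin{equation}\label{eq:main}
 \sum_{0\le i,j\le h} c_{ij}\,
 \P(X_1+\dots+X_i+Y_1+\dots+Y_j\le 1)\ \ge\ 0
\end{equation}
holds for all distributions of $X_1$ and $Y_1$, given rational numbers $c_{ij}$
with sum zero.

Comparison of random sums is a classical topic in the theory of stochastic
orders~\cite{SS07}, and the 123 theorem of Alon and Yuster~\cite{AY95} is a
well-known distribution-free inequality. The work on such inequalities closest
to ours is that of Bellec and Fritz~\cite{BF24}, who maximise the probability of
a linear inequality between i.i.d.\ variables. They give convergent upper and
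lower bounds, and they use distributions that repeat a pattern on infinitely
many scales. Zaytsev and Bellec~\cite{ZB26} recently solved one of these problems
exactly by a flag algebra certificate. Our result implies that no effective
system of certificates is sound and complete for the
inequalities~\eqref{eq:main}.

Undecidability is known for inequalities between graph densities, by Hatami and
Norine~\cite{HN11}, and also for densities in additive combinatorics~\cite{Li25}
and for symmetric functions~\cite{DS26}. We borrow the plan of~\cite{HN11}: find
an inequality whose cases of equality are discrete, and use it as a penalty in a
reduction from Hilbert's tenth problem. For graphs, a classical inequality of
Bollob\'as serves this purpose. Here we have to construct one, and the means are
limited: \eqref{eq:main} offers no moments, no products of probabilities and no
conjunctions of events. Our main technical step is an exactly solvable
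inequality that forces distributions to spread over infinitely many separated
scales. Each scale can then hold one step of a computation.

We complete the picture with three simpler positive results. For loop-free
processes, the worst violation of the relation can be approximated up to any
additive error, and the relation is decidable if there is only one name. For
unambiguous processes, with or without loops, it is decidable in polynomial time.

\section{Definitions}

A \emph{timing distribution} is a Borel measure on $\R_{\ge0}$ of mass at most
$1$. For a finite measure $\mu$ on $\R$ we write $\mu(t)$ for
$\mu((-\infty,t])$ and $|\mu|$ for $\mu(\R)$. Multisets are written additively,
and $|\alpha|$ is the size of the multiset $\alpha$. Given measures $\mu_a$, we
let $\mu^\alpha$ be the convolution that contains $\mu_a$ once for each
occurrence of $a$ in $\alpha$. The empty convolution is the Dirac measure at $0$.

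\begin{definition}[Scheme]
A \emph{scheme} consists of finite sets of states $S$, of output labels $\aout$
and of \emph{names}, a function $\Delta$ that gives each state a rational
subdistribution on $S\times\aout$, and a partial function from states to names.
States without a name are \emph{instantaneous}.
\end{definition}

A scheme is \emph{loop-free} if its transition graph has no cycles, not even
self-loops. It is \emph{unambiguous} if each state has at most one successor for
each label.

An \emph{interpretation} $\mu$ gives each name $x$ a timing distribution
$\mu_x$, and so turns the scheme into a semi-Markov process in the sense
of~\cite{PFBLM18}. In a state $s$ with name $x$, the process waits for a fresh
independent sample of $\mu_x$ and then moves according to $\Delta(s)$. In an
instantaneous state it moves at once. The probability that the output from $s$
up to time $t$ starts with $w$ is therefore
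\begin{equation}\label{eq:prob}
 \P_\mu(s,w,t)=\sum_\alpha p(s,w,\alpha)\,\mu^\alpha(t)\enspace,
\end{equation}
where $p(s,w,\alpha)$ is the total probability of the paths from $s$ with label
$w$ whose states, except the last, carry the multiset of names $\alpha$.

\subsection*{Distribution-Free Comparisons}

\begin{definition}[Always-faster relation]
The state $s$ is \emph{always faster} than $s'$, written $s\aft s'$, if
$\P_\mu(s,w,t)\ge\P_\mu(s',w,t)$ for all interpretations $\mu$, all words $w$ and
all $t\ge0$.
\end{definition}

A \emph{form} is a finite sum $\Phi(\mu)=\sum_\alpha c_\alpha\,\mu^\alpha(1)$
with rational coefficients. The empty multiset provides a constant term. The
form is \emph{valid} if $\Phi(\mu)\ge0$ whenever all $\mu_x$ have mass $1$, and
\emph{balanced} if $\sum_\alpha c_\alpha=0$.

\begin{lemma}\label{lem:forms}
Let $\mathcal C$ be a weakly dense class of probability distributions on
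$\R_{\ge0}$. The following are equivalent:
\begin{itemize}
\item the form with coefficients $c_\alpha$ is valid,
\item $\sum_\alpha c_\alpha\mu^\alpha(t)\ge0$ for all $t\ge0$ and all
interpretations,
\item $\sum_\alpha c_\alpha\mu^\alpha(t)\ge0$ for all $t\ge0$ and all
interpretations in $\mathcal C$.
\end{itemize}
\end{lemma}

\begin{proof}
The second item implies the others. Suppose that it fails for $\mu$ and $t$.
Putting any missing mass at $t+1$, we may assume that all $\mu_x$ have mass $1$.
By right-continuity we may increase $t$ slightly, so that $t>0$ and none of the
relevant $\mu^\alpha$ has an atom at $t$. Dividing all delays by $t$ refutes the
first item. The sum is now weakly continuous at $\mu$, which refutes the third.
\qed
\end{proof}

Thus $s\aft s'$ asks for the validity of one form for each word. The relation
does not change if we allow only finitely supported distributions, or only
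piecewise affine densities, or only phase-type distributions.

\section{Hardness Results}\label{sec:hardness}

\begin{theorem}\label{thm:main}
The always-faster problem is $\Pi^0_1$-complete, and hence undecidable, for
loop-free schemes with two names and one output label. This holds for a family
of schemes that differ only in the non-zero probabilities of $\Delta(s)$, and in
which $s$ and $s'$ output the same word with probability one and then stop.
\end{theorem}

Membership in $\Pi^0_1$ is proved in Sect.~\ref{sec:approx}. Hardness follows
from the next theorem.

\begin{theorem}\label{thm:forms}
There is an integer $h$ for which the validity of balanced
forms~\eqref{eq:main} is $\Pi^0_1$-hard.
\end{theorem}

We first explain how to obtain Theorem~\ref{thm:main}. Scale the form so that
all $|c_{ij}|<1$. The states $s$ and $s'$ are instantaneous. They choose a pair
$(i,j)$ with probability $(1+c_{ij})/(h+1)^2$ and $1/(h+1)^2$ respectively. Each
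choice leads through its own chain of $4h$ states to a state without
transitions. In this chain $i$ states have name $x$, $j$ states have name $y$,
and the others are instantaneous. The named states lie in the second half of the
chains of $s$ and in the first half of the chains of $s'$.

For the full word $a^{4h+1}$, the required inequality is a positive multiple
of~\eqref{eq:main}. For $a^n$ with $n\le 2h+1$, the state $s$ needs no time. For
the words in between, $s'$ has already spent all of its time and $s$ at most all
of its own, so the inequality follows from that for the full word. By
Lemma~\ref{lem:forms}, $s\aft s'$ if, and only if, the form is valid.

To prove Theorem~\ref{thm:forms} we first allow many variables, which may take
negative values. Let $V=V_1\cup V_2$ be a finite set, split into
\emph{normalised} and \emph{free} variables. An \emph{assignment} $\nu$ gives
each $a\in V$ a non-negative measure $\nu_a$ on $\R$, of mass $1$ if $a\in V_1$
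and of mass at most $1$ if $a\in V_2$. An \emph{expression} of degree $D$ is a sum
\begin{equation}\label{eq:expr}
 \Psi(\nu)=\sum_{1\le|\beta|\le D}c_\beta\,\nu^\beta(0)
          +\sum_{|\beta|\le D}c'_\beta\,|\nu^\beta|
\end{equation}
with rational coefficients. It is \emph{valid} if it is non-negative for all
assignments. It is \emph{refutable} if it is negative for assignments with
bounded supports in which the free variables have arbitrarily small masses.

We use the Davis--Putnam--Robinson--Matiyasevich theorem in the following
form~\cite{Mat93}. There are constants $p\ge3$ and $d$ such that it is
$\Pi^0_1$-hard to decide whether a polynomial $f\in\mathbb Z[n_1,\dots,n_p]$ of
degree at most $d$ has no root in positive integers. By a root we always mean
such a root. Theorem~\ref{thm:forms} is then a consequence of two propositions.

\begin{proposition}\label{prop:signed}
There are fixed $V_1,V_2,D$ and an algorithm that, given $f$, computes an
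expression of degree $D$ which is valid if $f$ has no root, and refutable
otherwise.
\end{proposition}

\begin{proposition}\label{prop:two}
For all $V_1,V_2,D$ there are an integer $h$ and an algorithm that, given an
expression $\Psi$ of degree $D$, computes a balanced form~\eqref{eq:main} which
is valid if $\Psi$ is valid, and not valid if $\Psi$ is refutable.
\end{proposition}

\subsection*{Forcing Infinitely Many Scales}

Let $q=2p+2\ge8$. For a sequence $r=(r_j)_{j\ge0}$ of positive numbers, let
$J(r)$ be the least $j$ with $r_{j+1}>r_j/q$. If there is none, then
$J(r)=\infty$ and we call $r$ \emph{well spaced}.

\begin{proposition}\label{prop:ladder}
There are a rational $\gamma\in(0,2^{-q}]$, a constant $K_0$, an expression
$\Lambda$ of degree $8$ in $k$ normalised variables, and odd indices
$i_0,\dots,i_3<k$ with the following properties. Let $X_0,\dots,X_{k-1}$ be
positive random variables, and assign to the $i$-th variable the law of
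$(-1)^iX_i$.
\begin{enumerate}
\item We have $\Lambda\ge0$, and there is a random sequence $r$ such that
$\E\,\gamma^{J(r)}\le K_0\Lambda^{1/8}$ and
\begin{equation}\label{eq:mixture}
 \law(X_{i_b})=(1-\gamma^4)\sum_{l\ge0}\gamma^{4l}\,\law(r_{4l+b})
 \qquad(b=0,1,2,3)\enspace.
\end{equation}
\item For some bounded $X_0,\dots,X_{k-1}$ we have $\Lambda=0$,
and~\eqref{eq:mixture} holds for a deterministic sequence with $r_{j+1}<r_j/q$
for all $j$.
\end{enumerate}
\end{proposition}

The idea is to arrange the variables in a cycle, and to charge a penalty unless
each is much larger than the next. A small reward is paid when $X_i$ drops below
$X_{i+9}$. The reward is linear in the mass that drops and the penalty is
quadratic, so it is best to drop a fixed small fraction. The mass that has
dropped then faces the same problem on a smaller scale.

Let $k=4L$, where $L$ is a large even integer, and let $\eps=2^{-k}$. Until $k$
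is fixed, the constants in $O(\cdot)$ and $\lesssim$ do not depend on $k$. Put
$w_0=1/16$ and $w_n=2^{-n}$ for $n\ge1$. For $i<k$, let
$x_i:(0,w_i)\to(0,\infty)$ be a non-decreasing function that maps the uniform
distribution to the law of $X_i$. For all $n$ let $x_n=x_{n\bmod k}$. Let $A_i$
and $B_i$ be the Lebesgue measures of the sets of $8$-tuples that pass,
respectively, the tests
\[
 x_i(u_1)+x_i(u_2)\le\sum_{l=1}^6x_{i+1}(v_l)
 \qquad\text{and}\qquad
 x_i(u_1)\le\sum_{l=1}^7x_{i+9}(v_l)\enspace,
\]
where $\le$ is replaced by $<$ for odd $i$. The indices on the two sides have
opposite parities, so $A_i$ and $B_i$ are expressions of degree $8$. None of the
estimates below depends on the treatment of ties. We define
\begin{equation}\label{eq:kappa}
 C=\sum_{i<k}(A_i-\kappa B_i)\enspace,\qquad
 \kappa=\frac{2^{-5}(\eps^{-6}-1)-24(1-\eps^2)}
             {2^{-63}(\eps^{-7}-1)-7\cdot2^9(1-\eps)}\enspace.
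\end{equation}
For large $k$ we have $2^{57}\eps\le\kappa\le2^{59}\eps$.

Let $H=2^{23}$. A \emph{cut sequence} is a sequence $m$ with $m_n=w_n$ for $n<k$
and $0\le m_{n+k}\le\min(m_n,Hw_{n+k})$ for all $n\ge0$. We write
\[
 m_n=w_n(1+e_n)\qquad\text{and}\qquad E=\sum_n w_n^8e_n^2\enspace.
\]
An argument $u$ of $x_i$ has \emph{level} $n$ if $n\equiv i\pmod k$ and
$m_{n+k}\le u<m_n$. The level of one side of a test is the least level of its
arguments. We \emph{predict} that a tuple passes when its left side has the
greater level, and that it fails otherwise. If all predictions were correct,
then summing over the level $n$ of the right side would show that $C$ equals
\[
 I(m)=\sum_{n\ge0}\Bigl(m_{n+k-1}^2\,(m_n^6-m_{n+k}^6)
        -\kappa\,m_{n+k-9}\,(m_n^7-m_{n+k}^7)\Bigr)\enspace.
\]
For the first test, let $A_n^+$ be the measure of the tuples that pass against
the prediction and whose left side has level $n$. Let $A_n^-$ be the measure of
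those that fail against the prediction and whose right side has level $n$.
Define $B_n^+$ and $B_n^-$ in the same way for the second test, and put
$A^+=\sum_nA_n^+$. For every cut sequence,
\begin{equation}\label{eq:decomp}
 C=I(m)+\sum_{n\ge0}\bigl(A_n^+-A_n^--\kappa B_n^++\kappa B_n^-\bigr)\enspace.
\end{equation}
The number $I(w)$ is rational, since its series is geometric from $n=1$ on. We
set $\Lambda=C-I(w)$, and treat the two parts of~\eqref{eq:decomp} in two lemmas.

\begin{lemma}\label{lem:ideal}
For large $k$, every cut sequence satisfies $I(m)\ge I(w)+2E$.
\end{lemma}

\begin{proof}
Up to a term that does not depend on $m$, we have
$I(m)=\sum_{j\ge k}(F_j+G_j)$, where
\[
 F_j=m_j^2m_{j-k+1}^6-\kappa\,m_jm_{j-k+9}^7\enspace,\qquad
 G_j=\kappa\,m_{j-9}m_j^7-m_{j-1}^2m_j^6\enspace.
\]
We expand these polynomials in the $e_n$, which lie in $[-1,H]$. All series
converge absolutely. For $j\ge k$, the derivative $\partial I/\partial m_j$ at
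$w$ is
\begin{multline*}
 2w_j(w_{j-k+1}^6-w_{j+1}^6)+6w_j^5(w_{j+k-1}^2-w_{j-1}^2)\\
 -\kappa\bigl(w_{j-k+9}^7-w_{j+9}^7+7w_j^6(w_{j+k-9}-w_{j-9})\bigr)\enspace,
\end{multline*}
which is zero by~\eqref{eq:kappa}. Hence the linear terms cancel. With
$e'=e_{j-k+1}$ and $e''=e_{j-k+9}$ we have
\[
 F_j=\eps^{-6}w_j^8\Bigl(2^{-6}(1+e_j)^2(1+e')^6
       -2^{-63}\,\frac\kappa\eps\,(1+e_j)(1+e'')^7\Bigr)\enspace.
\]
In the bracket, the terms of degree at least two add up to
\[
 2^{-6}e_j^2+O\bigl(|e_je'|+|e_je''|+e'^2+e''^2\bigr)
 \ \ge\ 2^{-7}e_j^2-O(e'^2+e''^2)\enspace.
\]
Since $w_j\lesssim\eps w_{j-k+9}\le\eps w_{j-k+1}$, these terms contribute at
least $\eps^{-6}(2^{-7}-O(\eps^8))E$ in total. The terms of degree at least two
in $G_j$ are $O(w_j^8(e_j^2+e_{j-1}^2+e_{j-9}^2))$, with total $O(E)$. The claim
follows for small $\eps$.
\qed
\end{proof}

We now adapt the cuts to the variables. Let $\tau_n=x_n(w_n/4)$, and from here
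on use the cut sequence
\begin{equation}\label{eq:cuts}
 m_{n+k}=\min\bigl(m_n,\ Hw_{n+k},\
   \mathrm{Leb}\{u: x_n(u)\le\tau_{n+4}\}\bigr)\enspace.
\end{equation}
In particular $x_n\le\tau_{n+4}$ on $(0,m_{n+k})$. Let $g_n$ be the measure of
the arguments $u$ of level $n$ with $x_n(u)\le\tau_{n+2}$. For $n\ge2$, let
$g'_n$ be the measure of the $u<m_n$ with $x_n(u)>\tau_{n-2}$. Call $n$
\emph{sound} if $|e_n|\le1/2$, $|e_{n+1}|\le1/2$ and $\tau_{n+1}\le\tau_n/3$.
Call $n$ \emph{regular} if all $j\ge0$ with $|j-n|\le9$ are sound.

\begin{lemma}\label{lem:errors}
For large $k$ we have $\Lambda\ge E+A^+/2$. Moreover,
\begin{align}
 \textstyle\sum_{n\text{ not regular}}w_n^8&\lesssim E+A^+\enspace,
   \label{eq:irregular}\\
 2^{-6n-18}\,g_n(m_{n+k}+g_n)&\le A_n^+
   &&\text{for regular }n\enspace,\label{eq:low}\\
 w_n^7\,g'_n&\lesssim A_{n-1}^+
   &&\text{if $n-2$ and $n-1$ are sound}\enspace.\label{eq:high}
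\end{align}
\end{lemma}

\begin{proof}
Let $U_n=(w_n/8,w_n/4)$ and $U'_n=(w_n/4,w_n/2)$. Then $x_n\le\tau_n$ on $U_n$
and $x_n\ge\tau_n$ on $U'_n$. For large $k$ we have $m_{n+k}\le w_n/8$, so both
intervals have level $n$ whenever $|e_n|\le1/2$.

Suppose that $n$ is not sound. If $|e_n|$ or $|e_{n+1}|$ exceeds $1/2$, then
$w_n^8$ is at most a constant times the corresponding term of $E$. Otherwise
$2\tau_n<6\tau_{n+1}$, so all of $U_n^2\times(U'_{n+1})^6$ counts towards
$A_n^+$, and $w_n^8\lesssim A_n^+$. This proves~\eqref{eq:irregular}.

For~\eqref{eq:low}, take $u_1$ in the set that defines $g_n$, take $u_2$ in that
set or in $(0,m_{n+k})$, and take all $v_l$ in $U'_{n+1}$. The left side is at
most $2\tau_{n+2}<\tau_{n+1}$, so these tuples count towards $A_n^+$.
For~\eqref{eq:high}, take $u_1,u_2\in U_{n-1}$, take $v_1$ in the set that
defines $g'_n$, and take the other $v_l$ in $U_n$. Since
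$2\tau_{n-1}<\tau_{n-2}$, these tuples count towards $A_{n-1}^+$.

It remains to bound the negative terms of~\eqref{eq:decomp}. For every $n$,
\[
 A_n^-+\kappa B_n^+\le m_{n+k-1}^2m_n^6+\kappa\,m_nm_{n+9}^7
 \lesssim\eps w_n^8\enspace.
\]
By~\eqref{eq:irregular}, the indices that are not regular contribute
$O(\eps)(E+A^+)$. Let now $n$ be regular.

\emph{The term $A_n^-$.} Both left arguments are less than $m_{n+k-1}$. If
$n\ge1$, their values are at most $\tau_{n+3}$ by~\eqref{eq:cuts}. The test can
then fail only if all six values on the right are at most $\tau_{n+2}$. One of
the right arguments has level $n$, and none has a smaller level. Hence these
tuples have measure at most
\[
 m_{n+k-1}^2\bigl((m_{n+k}+g_n)^6-m_{n+k}^6\bigr)
 \lesssim\eps^2w_n^6\,g_n(m_{n+k}+g_n)\lesssim\eps^2A_n^+\enspace.
\]
For $n=0$ we must add the tuples with a left value above $\tau_3$. Let $\sigma$
be the measure of $\{u:x_{k-1}(u)>\tau_3\}$. The additional tuples have measure
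at most $2\sigma w_{k-1}w_0^6=2^{-22}\eps\sigma$. On the other hand, such a $u$
together with seven arguments from $U_8$ fails the second test, because
$7\tau_8<\tau_3$. So
$\kappa B_8^-\ge2^{57}\eps\sigma\,2^{-77}=2^{-20}\eps\sigma$, which pays for the
additional tuples.

\emph{The term $B_n^+$.} The left argument $u_1$ has level $n$, and the right
arguments are less than $m_{n+9}$. Since $7\tau_{n+7}<\tau_{n+4}$, either some
value on the right exceeds $\tau_{n+7}$, or $x_n(u_1)\le\tau_{n+4}$.
By~\eqref{eq:high}, the first case contributes to $\kappa B_n^+$ at most
\[
 7\kappa\,m_n\,g'_{n+9}\,m_{n+9}^6\lesssim\eps A_{n+8}^+\enspace.
\]
By~\eqref{eq:cuts}, the second case has measure zero unless
$m_{n+k}=H\eps2^{-n}$. If so, it contributes at most
$\kappa g_nm_{n+9}^7\le8\eps g_n2^{-7n}$, whereas~\eqref{eq:low} gives
$A_n^+\ge32\eps g_n2^{-7n}$.

Altogether,
\[
 \sum_n(A_n^-+\kappa B_n^+)\le\kappa B_8^-+\tfrac14A^++O(\eps)(E+A^+)\enspace.
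\]
We conclude by~\eqref{eq:decomp} and Lemma~\ref{lem:ideal}.
\qed
\end{proof}

\begin{proof}[of Proposition~\ref{prop:ladder}]
Fix an even $L\ge q$ such that both lemmas hold and $3^{L-4}\ge q$. Constants
may now depend on $k$. Let $\gamma=2^{-L}$, so that $\gamma^4=\eps$, and let
$i_b=3+bL$. Draw $\zeta$ uniformly from $(\eps,1)$ and put
\[
 r_j=x_n(w_n\zeta)\enspace,\qquad\text{where }n=3+jL\enspace.
\]
Splitting the domain of $x_{i_b}$ into the intervals $(w_{n+k},w_n)$
gives~\eqref{eq:mixture}. Lemma~\ref{lem:errors} gives $\Lambda\ge0$.

For regular $n\ge2$, the inequalities
$\tau_{n+2}<x_n(w_n\zeta)\le\tau_{n-2}$ fail with probability
\[
 O\bigl(|e_n|+|e_{n+k}|+g_n/w_n+g'_n/w_n\bigr)
 =O\bigl(w_n^{-4}\sqrt\Lambda\bigr)\enspace.
\]
Indeed, by Lemma~\ref{lem:errors} the square of each of the four summands is
$O(w_n^{-8}\Lambda)$. For the last one we also use $g'_n/w_n\le2$.

Let $n=3+jL$. If all of $n,\dots,n+L$ are regular, then outside an event of
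probability $O(\gamma^{-4j}\sqrt\Lambda)$ we have
$r_{j+1}\le\tau_{n+L-2}\le\tau_{n+2}/q<r_j/q$. If one of them is not regular,
then $1\lesssim\gamma^{-4j}\sqrt\Lambda$ by~\eqref{eq:irregular}. Therefore
\[
 \E\,\gamma^{J(r)}\lesssim\sum_{j\ge0}\gamma^j
   \min\bigl(1,\gamma^{-4j}\sqrt\Lambda\bigr)\lesssim\Lambda^{1/8}\enspace,
\]
where we split the sum at $\gamma^j=\Lambda^{1/8}$. This proves the first item.

For the second, let $x_n=8^{-n}$ on $[w_{n+k},w_n)$ for all $n$. With the cut
sequence $w$ all predictions are correct, since each side has at most seven
summands. So $\Lambda=0$ by~\eqref{eq:decomp}, and $r_j=8^{-3-jL}$.
\qed
\end{proof}

\subsection*{Running a Computation Along the Scales}

We now prove Proposition~\ref{prop:signed}. We describe the search for a root by
linear maps, and store its successive states in the distribution functions of
the free variables.

For a vector $n$ of $p$ positive integers, let $\phi(n)$ be the vector of all
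monomials in $n$ of degree at most $d$. The coordinate with index $0$ is the
monomial $1$. Let $\ell$ be the linear function, with the coefficients of $f$,
such that $\ell(\phi(n))=f(n)$. Let $\Gamma$ be the set of all non-negative
multiples of vectors $\phi(n)$.

Incrementing $n_i$ acts on $\phi(n)$ by an integer matrix. Let $M_i$ be $c$
times this matrix, where the rational $c\in(0,2^{-d}]$ is so small that every
$M_i$ has Euclidean operator norm at most $1$. Let $\M=\{0,M_1,\dots,M_p\}$. For
$M\in\M$ and $u\in\Gamma$ we have $Mu\in\Gamma$, and $Mu\le u$ in every
coordinate. For every $u$, the coordinate $(Mu)_0$ is $0$ or $cu_0$. We use three
homogeneous polynomials of degree $q$:
\begin{align*}
 P_{\rm init}(v)&=\|v-v_0\cdot(1,\dots,1)\|^q\enspace,\qquad
 P_{\rm step}(u,v)=\prod_{M\in\M}\|v-Mu\|^2\enspace,\\
 P_{\rm halt}(u,v)&=(cu_0-v_0)^{q-2}\,\bigl(4\ell(u)^2-u_0^2\bigr)\enspace.
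\end{align*}
Let $\lambda=1+\|\ell\|_1$ and $K=\gamma^{-2}2^{q+1}(4\lambda)^q$. Let
$P=P_{\rm halt}+KP_{\rm step}$, and let $K'$ be the sum of the absolute values
of the coefficients of $P$.

The normalised variables are those of Proposition~\ref{prop:ladder}. The free
variables form two \emph{banks}, each with one variable for every coordinate of
$\phi$. Let $\mathbf b_j$ be the first bank for even $j$ and the second for odd
$j$. Let $W_j$ be the sum of the variables in $\mathbf b_j$, and let
$W=W_0+W_1$. For now, assume that the free variables are supported in
$(0,\infty)$, and let $\theta$ be their total mass.

For a polynomial $R$ in the free variables, let $\ev{R}{t}$ be the result of
replacing each monomial $\beta$ by $\nu^\beta(t)$. For $t=\infty$ this is the
value of $R$ at the vector of masses. Given a sequence $r$, put
$r_{-2}=r_{-1}=\infty$ and
\begin{align*}
 \Omega_j&=\ev{P(\mathbf b_j,\mathbf b_{j+1})}{r_{2j}}
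   +K'\bigl(\ev{W^q}{r_{2j}}-\ev{W^q}{r_{2j+1}}\bigr)\\
  &\qquad+K\bigl(\ev{W_j^q}{r_{2j-2}}-\ev{W_j^q}{r_{2j+1}}\bigr)\enspace,\\
 \Omega(r)&=K\ev{P_{\rm init}(\mathbf b_0)}{\infty}
   +\sum_{j\ge0}\gamma^{2j}\,\Omega_j\enspace.
\end{align*}
The first term of $\Omega_j$ checks one step of the search. The second makes
convolutions behave like products. The third asks that the state written in one
step is the state read in the next.

\begin{lemma}\label{lem:sound}
If $f$ has no root and $r$ is well spaced, then $\Omega(r)\ge0$.
\end{lemma}

\begin{proof}
Let $u^j$ and $v^j$ be the vectors of the masses that $\mathbf b_j$ and
$\mathbf b_{j+1}$ give to $(0,r_{2j+1}]$. In particular, $v^{-1}$ is the vector
of total masses of $\mathbf b_0$.

A sum of $q$ numbers from $(0,r_{2j+1}]$ is at most $r_{2j}$. Any other
$q$-tuple of positive numbers with sum at most $r_{2j}$ has its sum in
$(r_{2j+1},r_{2j}]$. Hence, for a monomial $\beta$ of degree $q$, the number
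$\nu^\beta(r_{2j})$ differs from the value of $\beta$ at $(u^j,v^j)$ by at most
$\ev{W^q}{r_{2j}}-\ev{W^q}{r_{2j+1}}$. Also, a sum of $q$ numbers from
$(r_{2j+1},r_{2j-1}]$ lies in $(r_{2j+1},r_{2j-2}]$. It follows that
\[
 \Omega_j\ge P(u^j,v^j)+K\|v^{j-1}-u^j\|^q\enspace.
\]
Let $\delta_j$ be the larger of $\|v^{j-1}-u^j\|$ and
$\min_{M\in\M}\|v^{j-1}-Mu^{j-1}\|$. For $j=0$, replace the second number by
$P_{\rm init}(v^{-1})^{1/q}$. Then
\begin{equation}\label{eq:omega}
 \Omega(r)\ge\sum_{j\ge0}\gamma^{2j}
   \bigl(K\delta_j^q+P_{\rm halt}(u^j,v^j)\bigr)\enspace.
\end{equation}

Put $\sigma_j=\delta_0+\dots+\delta_j$. The maps in $\M$ preserve $\Gamma$ and do
not increase distances, so $\dist(u^j,\Gamma)\le2\sigma_j$ by induction. Since
$f$ has no root, $u_0\le|\ell(u)|$ on $\Gamma$, and hence
$u_0\le|\ell(u)|+\lambda\,\dist(u,\Gamma)$ for all $u$.

Suppose that $P_{\rm halt}(u^j,v^j)<0$. Then $|\ell(u^j)|<u^j_0/2$, so
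$u^j_0\le4\lambda\sigma_j$. Moreover
$|cu^j_0-v^j_0|\le u^j_0+\delta_{j+1}\le4\lambda\sigma_{j+1}$. In all cases,
therefore, $P_{\rm halt}(u^j,v^j)\ge-(4\lambda\sigma_{j+1})^q$.

Finally, $\sigma_j\le2\max_{i\le j}2^{j-i}\delta_i$ and $2^q\gamma^2\le1/2$, so
\[
 \sum_j\gamma^{2j}\sigma_{j+1}^q
 \le\gamma^{-2}2^q\sum_{i\le j}\gamma^{2j}2^{q(j-i)}\delta_i^q
 \le\gamma^{-2}2^{q+1}\sum_i\gamma^{2i}\delta_i^q\enspace.
\]
By the choice of $K$, the right side of~\eqref{eq:omega} is non-negative.
\qed
\end{proof}

\begin{proof}[of Proposition~\ref{prop:signed}]
Assume first that the normalised variables have the signs prescribed in
Proposition~\ref{prop:ladder}, and that the free variables are positive. Let $r$
satisfy~\eqref{eq:mixture}. For a monomial $\beta$ in the free variables,
\[
 (1-\gamma^4)\sum_{l\ge0}\gamma^{4l}\,\E\,\nu^\beta(r_{4l+b})
 =\E\,\nu^\beta(X_{i_b})=(\nu^\beta*\nu_{i_b})(0)\enspace.
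\]
The polynomials in $\Omega_j$ depend only on the parity of $j$. Hence
$\E\,\Omega(r)$ is the value of an expression $\overline\Omega$ of degree $q+1$,
which we can compute from $f$.

Suppose that $f$ has no root. Any sequence $r$ can be made well spaced by
changing its entries after position $J(r)$. This affects only the $\Omega_j$ with
$2j\ge J(r)$, and each $|\Omega_j|$ is at most $(2K'+K)\theta^q$. By
Lemma~\ref{lem:sound} and Proposition~\ref{prop:ladder}, there are integers
$K_1,K_2$, computable from $f$, such that
\[
 -\overline\Omega\le K_1\theta^q\Lambda^{1/8}
 \le\Lambda+(K_1\theta^q)^{8/7}\le\Lambda+K_2\theta^{q+1}\enspace.
\]
Here we used Young's inequality, $8q/7\ge q+1$ and $\theta\le|V_2|$. So
$\Psi_0=\Lambda+\overline\Omega+K_2\theta^{q+1}$ is non-negative when the signs
are as assumed.

By right-continuity, $\Psi_0\ge0$ still holds if the negative variables may take
the value $0$: shift them to the left and let the shift tend to $0$. Let
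$\Psi_1$ be the total mass on the wrong side, which is $(-\infty,0]$ for the
variables meant to be positive and $(0,\infty)$ for the others. This is an
expression. Moving that mass to the correct side changes each $\nu^\beta(0)$ by
at most $|\beta|\Psi_1$, and preserves all masses. Thus $\Psi=\Psi_0+K_3\Psi_1$
is valid, where $K_3$ is $q+1$ times the sum of the absolute values of the
coefficients of $\Psi_0$.

Suppose now that $f$ has a root. Reach it by a sequence
$n^0=(1,\dots,1)$, $n^1,\dots,n^T$ of single increments. For $\eta>0$, let
$z^j=\eta c^j\phi(n^j)$ if $j\le T$, and $z^j=0$ if $j>T$. Take the variables
and the sequence $r$ from the second item of Proposition~\ref{prop:ladder}. For
each $j$, give the bank $\mathbf b_j$ atoms with masses $z^j-z^{j+2}\ge0$ at the
point $r_{2j+1}/q$, which exceeds $r_{2j+2}$.

A sum of $q$ atoms is at most $r_{2j+1}$ if all of them have index at least $j$,
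and otherwise it exceeds $r_{2j}$. So both differences in $\Omega_j$ vanish, and
$\Omega_j=P(z^j,z^{j+1})$. This is zero except for $j=T$. Also $\Lambda$,
$\Psi_1$ and $P_{\rm init}(z^0)$ vanish. Hence
\[
 \Psi=-\gamma^{2T}c^{q-2}(\eta c^T)^q+O(\eta^{q+1})\enspace,
\]
which is negative for all small $\eta$. So $\Psi$ is refutable.
\qed
\end{proof}

\subsection*{Two Names Suffice}

It remains to prove Proposition~\ref{prop:two}. We force $Y$ to be nearly
constant, so that sums of its copies can serve as rulers. We then pack all
variables of the expression into disjoint narrow zones of the distribution of
$X$. Scale $\Psi$ so that the absolute values of its coefficients have sum at
most $1$. All constants below depend only on $V_1$, $V_2$ and $D$.

Let $\T=V\cup\{\circ,\bullet\}$, where $\circ$ and $\bullet$ are new symbols. Let
$D'=D+2$ and $Q=8D'$. Give the elements $a$ of $\T$ distinct numbers $n_a$ of the
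form $Q(D'+1)^i$. The sums $n(\beta)=\sum_a\beta_an_a$ with $|\beta|\le D'$ are
then distinct multiples of $Q$. Choose an integer $N$ that exceeds all of them
by at least $Q$. For $0\le m\le N$ put
\[
 T_m=1-(Y_1+\dots+Y_{N-m})\enspace,\qquad
 F(j,m)=\P(X_1+\dots+X_j\le T_m)\enspace.
\]
Each $F(j,m)$ is one of the probabilities in~\eqref{eq:main}. Let $\lambda_a$ be
the restriction of the law of $X$ to the \emph{zone}
$\bigl(\frac{n_a-3}N,\frac{n_a+3}N\bigr]$, and let
\[
 \pi_a=|\lambda_a|\enspace,\qquad \pi^\beta=|\lambda^\beta|\enspace,\qquad
 b(\beta)=\E\,\lambda^\beta(T_{n(\beta)})\enspace.
\]
Let $y$ be a median of $Y$, so that $\P(Y\le y)\ge1/2$ and $\P(Y\ge y)\ge1/2$.

\begin{lemma}\label{lem:zones}
There is a form $\Pi$ with the following properties.
\begin{enumerate}
\item We always have $\Pi\ge\P(Y_1+\dots+Y_{N+1}\le1)$.
\item We have $\Pi=0$ if $Y=1/N$ and, almost surely, $X$ either exceeds $1$ or
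lies within $1/N$ of some $n_a/N$.
\item For $1\le|\beta|\le D'$, each of $\pi^\beta$ and $b(\beta)$ differs from a
fixed form by $O(\Pi)$.
\end{enumerate}
The terms of all these forms have at most $D'$ copies of $X$ and $N+1$ copies
of $Y$.
\end{lemma}

\begin{proof}
Let $\Pi_1=\P(Y_1+\dots+Y_N>1)+\P(Y_1+\dots+Y_{N+1}\le1)$. We claim that
\begin{equation}\label{eq:ruler}
 \P\bigl(|T_m-m/N|>1/N\bigr)\le2^{N+1}\Pi_1\enspace.
\end{equation}
If $y>1/N$ or $y\le1/(N+1)$, the right side is at least $1$. Otherwise it is
enough to bound the probability that $T_m\notin[my,(m+1)y)$. If $T_m<my$ and the
next $m$ copies of $Y$ are at least $y$, then the first event of $\Pi_1$ occurs.
If $T_m\ge(m+1)y$ and the next $m+1$ copies are at most $y$, then the second
occurs. This proves~\eqref{eq:ruler}. Now let
\[
 \Pi=\bigl(1+2^{N+2}|\T|\bigr)\Pi_1+\P(X\le1)
     -\sum_{a\in\T}\bigl(F(1,n_a+2)-F(1,n_a-2)\bigr)\enspace.
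\]
By~\eqref{eq:ruler}, $\Pi$ is at least $\Pi_1$ plus the probability that $X$ lies
in $[0,1]$ but in no zone. This gives the first item, and the second is
immediate. A summand above $1$ never meets the deadline, so for $j\le D'$
\[
 F(j,m)=\sum_{|\beta|=j}\binom j\beta\,\E\,\lambda^\beta(T_m)+O(\Pi)\enspace,
\]
where $\binom j\beta$ is the multinomial coefficient. The measure
$\lambda^\beta$ is supported within $3D'/N$ of $n(\beta)/N$, and $3D'+1<Q/2$. So
if $|n(\beta)-m|\ge Q/2$, then up to $O(\Pi)$ the number
$\E\,\lambda^\beta(T_m)$ is $\pi^\beta$ for $n(\beta)<m$, and $0$ for
$n(\beta)>m$. For $j=|\beta|$ and $m=n(\beta)$ we obtain
\begin{align*}
 F(j,m+Q/2)-F(j,m-Q/2)&=\tbinom j\beta\,\pi^\beta+O(\Pi)\enspace,\\
 F(j,m)-F(j,m-Q/2)&=\tbinom j\beta\,b(\beta)+O(\Pi)\enspace.
\end{align*}
This proves the third item.
\qed
\end{proof}

The rulers are still slightly random, while the expression needs the exact
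threshold $0$. The next lemma lets us control the direction of the error. Let
$\tilde\nu_a$ be $\lambda_a$ shifted by $-n_ay$.

\begin{lemma}\label{lem:offset}
Let $\beta$ be a multiset over $V$ with $|\beta|\le D$, and let $o$ be one of the
multisets $o^+=\{\circ\}$ and $o^-=\{\circ,\bullet\}$. Then
\[
 -2^N\bigl(\pi^o-b(o)\bigr)\ \le\ b(\beta+o)-\pi^o\,\tilde\nu^\beta(0)
 \ \le\ 2^Nb(o)\enspace.
\]
\end{lemma}

\begin{proof}
Draw $\xi$ from $\lambda^o$ independently of the $Y_i$, so that the underlying
measure has mass $\pi^o$. Let $G=T_{n(\beta+o)}-\xi-n(\beta)y$. Then
$b(\beta+o)$ is the integral of $\tilde\nu^\beta(G)$. The middle term of the
claim is thus at least minus the measure of $\{G<0\}$, and at most the measure
of $\{G\ge0\}$.

We obtain $T_{n(o)}$ from $T_{n(\beta+o)}$ by subtracting $n(\beta)\le N$ further
copies of $Y$. If $G<0$ and all of them are at least $y$, then $\xi>T_{n(o)}$,
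an event of measure $\pi^o-b(o)$. If $G\ge0$ and all of them are at most $y$,
then $\xi\le T_{n(o)}$, an event of measure $b(o)$.
\qed
\end{proof}

\begin{proof}[of Proposition~\ref{prop:two}]
Let $z=|\T|$, and let $[\beta]$ be the number of occurrences of normalised
variables in $\beta$. With the coefficients of~\eqref{eq:expr}, put
\begin{align*}
 \Theta&=\sum_{c_\beta>0}c_\beta z^{[\beta]}\,b(\beta+o^+)
   +\sum_{c_\beta<0}c_\beta z^{[\beta]+1}\,b(\beta+o^-)
   +\sum_\beta c'_\beta z^{[\beta]}\,\pi^{\beta+o^+}\enspace,\\
 \Pi'&=\pi_\circ-b(o^+)+b(o^-)\enspace,\qquad
 e=\Bigl(\sum_{a\in V_1\cup\{\bullet\}}(z\pi_a-1)^2\Bigr)^{1/2}\enspace.
\end{align*}
Define an assignment by $\nu_a=\tilde\nu_a$ for free $a$, and
$\nu_a=\tilde\nu_a/\pi_a$ for normalised $a$. If $\pi_a=0$ in the latter case,
take any probability measure. We have
$z^{[\beta]}\tilde\nu^\beta=(1+O(e))\,\nu^\beta$ and $z\pi_\bullet=1+O(e)$. By
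Lemma~\ref{lem:offset}, there is an integer constant $K$ such that
$\Theta\ge\pi_\circ\Psi(\nu)-K\pi_\circ e-K\Pi'$. Hence
\[
 \Theta':=\Theta+K\Pi'+K^2e^2+\pi_\circ^2\ \ge\ \pi_\circ\Psi(\nu)\enspace.
\]
The quantity $\Theta'$ is a linear combination of $1$, the $\pi^\beta$ and the
$b(\beta)$, with bounded rational coefficients. Replace these by the forms of
Lemma~\ref{lem:zones}, and add a large constant multiple of $\Pi$. We obtain a
form $\Phi$ such that
\begin{equation}\label{eq:phi}
 \Phi\ge\pi_\circ\Psi(\nu)+\Pi\enspace,\qquad
 \text{and }\Phi=\Theta'\text{ whenever }\Pi=0\enspace.
\end{equation}
In particular, $\Phi\ge\Pi$ if $\Psi$ is valid.

Suppose instead that $\Psi$ is refutable. Choose an assignment $\nu$ with bounded
supports, free masses at most $1/z$, and $\Psi(\nu)<0$. Shifting all variables
slightly to the left, we may assume that no $\nu^\beta$ with $1\le|\beta|\le D$
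has an atom at $0$. After scaling, all supports lie in $(-1/N,1/N)$. Let
$Y=1/N$, and let the law of $X$ consist of
\begin{itemize}
\item $\nu_a/z$ for normalised $a$ and $\nu_a$ for free $a$, shifted by $n_a/N$,
\item mass $\eta\le1/z$ at $n_\circ/N$, and mass $1/z$ at $n_\bullet/N+\delta$,
where $0<\delta<1/N$,
\item the remaining mass at $2$.
\end{itemize}
Then $\Pi=\Pi'=e=0$. As $\delta\to0$, the value of $\Phi$ tends to
$\eta\Psi(\nu)+\eta^2$, which is negative for small $\eta>0$. So $\Phi$ is not
valid.

Finally we balance $\Phi$. Let the integer constant $B$ bound the sum of the
absolute values of its coefficients, and let $c_0$ be the sum of the
coefficients. This is the value of $\Phi$ at $X=Y=0$, where $\pi_\circ=0$ and
$\Pi\ge1$. So $1\le c_0\le B$ by~\eqref{eq:phi}. Let $\omega$ be the multiset with
$D'$ copies of $x$ and $N+1$ copies of $y$, where $x$ and $y$ now denote the
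names of $X$ and $Y$. Let $M=B^2$ and
\[
 \Phi^*=\Phi-c_0\,\mu^{M\omega}(1)\enspace.
\]
This form is balanced and has the shape~\eqref{eq:main} with $h=M(N+1)$. It is
not valid if $\Psi$ is refutable, since $\Phi^*\le\Phi$.

Let $\Psi$ be valid, and put $u=\mu^\omega(1)$. Then $\Phi\ge\Pi\ge u$. Every
probability in $\Phi$ lies between $u$ and $1$, so also $\Phi\ge c_0-B(1-u)$. If
$u^{M-1}\le1/B$, the first bound gives $\Phi\ge c_0u^M$. Otherwise
$1-u^M\ge(1-u)M/B=B(1-u)$, and the second bound gives
$\Phi\ge c_0-(1-u^M)\ge c_0u^M$. Since $\mu^{M\omega}(1)\le u^M$, the form
$\Phi^*$ is valid.
\qed
\end{proof}

\section{Additive Approximation}\label{sec:approx}

The counterexamples of Sect.~\ref{sec:hardness} violate the relation by very
small amounts, and this is unavoidable. The proof is the sampling argument of
Bellec and Fritz~\cite[Theorem~2.4]{BF24}, who credit it to Lacker and Sawin,
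applied to several distributions at once.

\begin{theorem}\label{thm:approx}
Given a loop-free scheme, states $s,s'$ and a rational $\eps>0$, one can compute
$\sup_{\mu,w,t}\bigl(\P_\mu(s',w,t)-\P_\mu(s,w,t)\bigr)$ up to additive error
$\eps$.
\end{theorem}

\begin{proof}
Only the finitely many words shorter than $|S|$ matter. As in
Lemma~\ref{lem:forms}, we may take $t=1$ and distributions of mass $1$. For each
word we must then maximise a form whose multisets have size at most $|S|$, and
whose coefficients have absolute values with sum at most $2$.

Given $\mu$, draw $n$ samples from each $\mu_x$, and let $\hat\mu$ consist of the
empirical distributions. If $|\alpha|$ draws from $\hat\mu$ pick distinct
samples, then their sum has law $\mu^\alpha$. Hence
$|\E\,\hat\mu^\alpha(1)-\mu^\alpha(1)|\le|S|^2/n$. So we lose at most $2|S|^2/n$
by considering only distributions that are uniform on a list of $n$ points. For
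these, the value of the form depends only on which of finitely many linear
inequalities the points satisfy. We find the maximum by testing each combination
for feasibility.
\qed
\end{proof}

The relation $s\aft s'$ fails exactly when this supremum is positive. This gives
membership in $\Pi^0_1$ and completes the proof of Theorem~\ref{thm:main}.

\section{One Name and Unambiguous Schemes}

We end with two cases in which constant delays are the worst case. The first
shows that the number of names in Theorem~\ref{thm:main} is optimal.

\begin{theorem}
The always-faster problem is decidable for loop-free schemes with one name.
\end{theorem}

\begin{proof}
We must test finitely many forms $\sum_{i=0}^hc_i\,\P(X_1+\dots+X_i\le1)$. The
vector of these probabilities starts with $1$ and is non-increasing. It is
therefore a convex combination of the vectors with $m+1$ ones followed by zeros,
for $0\le m\le h$. Each of them is attained, by the constant $X=1/(m+\frac12)$.
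So the form is valid if, and only if, $c_0+\dots+c_m\ge0$ for all $m\le h$.
\qed
\end{proof}

\begin{theorem}
The always-faster problem is decidable in polynomial time for unambiguous
schemes, with any number of names and with loops allowed.
\end{theorem}

\begin{proof}
The sum~\eqref{eq:prob} has at most one non-zero term. For a word $w$ that $s'$
can output, write $\P_\mu(s,w,t)=p_w\,\mu^{\alpha_w}(t)$ and
$\P_\mu(s',w,t)=p'_w\,\mu^{\alpha'_w}(t)$. We claim that $s\aft s'$ if, and only
if, $p_w\ge p'_w$ and $\alpha_w\subseteq\alpha'_w$ for all such $w$. The
conditions are sufficient because delays are non-negative. The first is
necessary, as we see by interpreting all names by $0$. For the second, interpret
one name by $1$ and the others by $0$, and let $t$ be the multiplicity of that
name in $\alpha'_w$.

Consider the graph of the pairs of states that are reachable from $(s,s')$ by a
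common word. We first check that in each pair, every label enabled in the second
state is enabled in the first. For each name, the condition on multiplicities
says that all paths from $(s,s')$ have non-negative weight, for edge weights in
$\{-1,0,1\}$. The Bellman--Ford algorithm decides this. The condition
$p_w/p'_w\ge1$ is the same problem with products in place of sums. The numbers
that arise are products of polynomially many ratios of input probabilities, so
they have polynomial size.
\qed
\end{proof}

\section{Conclusion and Open Problems}

We have asked whether one semi-Markov process is faster than another for all
timing distributions. For loop-free processes the answer depends on the number
of unknown distributions: the problem is decidable for one, and
$\Pi^0_1$-complete for two or more. The quantification over distributions thus
causes undecidability on its own, without loops and without any difference in
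untimed behaviour. Additive approximation remains possible for loop-free
processes, and unambiguous processes can be compared in polynomial time.

The constant $h$ of Theorem~\ref{thm:forms} is very large, and we do not know
for which small values the validity of~\eqref{eq:main} is decidable. Our proof
also needs distributions of arbitrary shape. It applies to every weakly dense
class, but not to exponential distributions with unknown rates. For loop-free
schemes, that variant asks for the positivity of exponential polynomials in
several variables, and we leave it open.

\end{document}
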